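# A Degeneracy Theorem for Monotone Biased Net Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased net processes were designed to generate networks with local structure such as transitivity. When their statistics are monotone they can be sampled exactly, but their equilibria have no known form. Here we show that monotonicity largely rules out the intended structure. For any monotone, homogeneous update rule, the equilibrium is close to a graph with independent dyads, unless a vanishing perturbation of the rule produces a jump in density. No reversibility, smoothness, weak dependence, or scaling is assumed. In sparse settings, we show that a closure bias of non-vanishing strength spreads to every pair of vertices, even if dichotomized. For subgraph count biases we identify the possible phases, and we prove that the sibling model has a discontinuous transition.

## 1 Introduction

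Many network models rest on the idea that existing ties encourage new ones. Among the oldest are the biased nets (Rapoport, 1957; Skvoretz et al., 2004), in which configurations such as shared partners provide opportunities for an edge to form. Butts (2018) recast these models as Markov chains, and showed that Coupling From The Past (Propp and Wilson, 1996) gives exact draws whenever the statistics are monotone. The equilibrium itself was left uncharacterized. His simulations showed an abrupt transition under the sibling bias, with transitivity closely following density. They also suggested dichotomizing the statistic as a remedy, a proposal developed further in Butts (2024). This raises a basic question: can *any* choice of monotone statistics produce stable structure beyond reciprocity in a large network?

For exponential family random graph (ERG) models, the corresponding question is well studied. Degeneracy and instability were examined by Strauss (1986), Häggström and Jonasson (1999), and Schweinberger (2011). Dense models with positive, suitably scaled subgraph parameters resemble Bernoulli graphs or mixtures of them (Bhamidi et al., 2011; Chatterjee and Diaconis, 2013). Refinements are due to Eldan and Gross (2018), Reinert and Ross (2019), Bresler et al. (2022), and Winstein (2026). These analyses use an explicit likelihood or a contracting chain, and a biased net generally has neither. Mean field calculations can suggest bistability in such processes (Grindrod et al., 2012), but they do not determine the equilibrium of a slowly mixing chain.

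We give a negative answer in both dense and sparse settings. Our main result bounds the distance from dyad independence by the response of the density to a small perturbation. It has an absolute constant and holds for every monotone, homogeneous rule. The proof treats an edge as a function of the random inputs to the sampler and applies an influence inequality. The use of influences together with symmetry follows Friedgut and Kalai (1996), and van den Berg (2011) applied related ideas to the inputs of the contact process.

After fixing notation, we prove this bound in Section 2. Section 3 treats sparse networks, for which an additive bound is uninformative. Section 4 applies the results to subgraph count biases, including the sibling bias. We end with some extensions and open questions.

### 1.1 Notation and Core Concepts

Let $y$ be the adjacency matrix of a loopless digraph on $[n]=\{1,\dots,n\}$. The dyad $\{i,j\}$ is *null*, *asymmetric*, or *mutual* according to whether it holds zero, one, or two edges.

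An *update rule* assigns to each ordered pair a probability $p_{ij}(y)>0$ that does not depend on $y_{ij}$. It is *monotone* if $y\subseteq y'$ implies $p_{ij}(y)\le p_{ij}(y')$, and *homogeneous* if it is unchanged by relabeling the vertices. The biased nets of Butts (2018) have rules
$$p_{ij}(y)=1-(1-d)\prod_k(1-\theta_k)^{t_k(i,j,y)},\tag{1}$$
where $d$ is the baseline probability and $t_k$ counts bias events. The *parent* statistic is $y_{ji}$, the *sibling* statistic is $\sum_k y_{ki}y_{kj}$, and the *double role* statistic is their product. A statistic is *dichotomized* by replacing it with the indicator that it is positive.

We run the chain in continuous time, which does not alter its equilibrium. Each edge variable is updated at the points of its own rate one Poisson process. An update carries a uniform coin $\xi\in[0,1]$, and sets $y_{ij}=1$ exactly when $\xi\le p_{ij}(y)$. The complete graph is reachable from every state, so the chain converges to a unique equilibrium. We write $Y$ for an equilibrium draw and $m(p)=\Pr(Y_{12}=1)$ for its expected density. If $p\le p'$ are monotone, chains driven by the same updates preserve inclusion, and so $m(p)\le m(p')$.

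Call $Z$ *dyad independent* if the pairs $(Z_{ij},Z_{ji})$, $i<j$, are iid with a law that is symmetric in its two coordinates. These are the ERG models with edge and reciprocity terms only, together with their limits. Define
$$D(p)=\min\ \max_{i\ne j}\Pr(Y_{ij}\ne Z_{ij}),$$
the minimum being over all such $Z$ and all couplings with $Y$. The proportion of $k$-sets inducing a given subgraph differs between $Y$ and $Z$ by at most $k^2D(p)$ in expectation. Thus, if $D(p)\to0$ and the density stays away from zero, transitivity equals density in the limit.

Finally, a *rooted digraph* $H$ has two roots, with no edge between them, and possibly other vertices. A *copy of $H$ at $(i,j)$* is an injective map taking the roots to $i$ and $j$, and edges of $H$ to edges of $y$.

## 2 Dependence and Instability

Given a monotone, homogeneous rule $p$ and $\gamma\in(0,1)$, let
$$p^-=(1-\gamma)p,\qquad p^+=\gamma+(1-\gamma)p.$$
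These rules override a fraction $\gamma$ of the updates, downward and upward respectively. We will bound $D(p)$ in terms of $m(p^+)-m(p^-)$. We first express this difference as a count of pivotal updates, and then relate that count to influences.

### 2.1 Interpolating Between Bounding Processes

Fix an integer time horizon $T$, and give each update an additional uniform mark $w\in[0,1]$. For $0\le s\le\gamma$, define a process $Y^s$ on $[0,T]$ as follows. An update is *forced up* (sets the edge to 1) if $w<s$, is *forced down* (sets it to 0) if $s\le w<\gamma$, and otherwise follows $p$. Each edge variable also receives an initial update at time 0, which sets it to 1 if $w<s$ and to 0 otherwise.

The rule of $Y^s$ is $s+(1-\gamma)p$. Let $Y(t)$ start from the empty graph and follow $p$, ignoring the marks. By monotonicity,
$$Y^0(t)\subseteq Y(t)\subseteq Y^\gamma(t),\qquad Y^0(t)\subseteq Y^s(t)\subseteq Y^\gamma(t).\tag{2}$$
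Put $f_s=Y^s_{12}(T)$ and $\Delta_T=\mathbf E f_\gamma-\mathbf Ef_0$. Then $\Delta_T\to m(p^+)-m(p^-)$ as $T\to\infty$.

Call an update *pivotal* if, with all other inputs unchanged, forcing it up gives $f_s=1$ and forcing it down gives $f_s=0$. This property does not depend on the update's own coin or mark. Let $N(s)$ be the expected number of pivotal updates.

Condition on the times, the coins, and the set of updates with $w<\gamma$. Members of this set are independently forced up with probability $s/\gamma$, and $f_s$ is increasing in these choices. By Russo's formula, the derivative in $s$ of the conditional mean of $f_s$ is $1/\gamma$ times the expected number of pivotal members. Each pivotal update belongs to the set with probability $\gamma$, so
$$\Delta_T=\int_0^\gamma N(s)\,ds.\tag{3}$$

### 2.2 Bounding the Influences

Let $f$ be a $\{0,1\}$-valued function of finitely many independent inputs, each taking values in a standard Borel space. The *influence* $I_B$ of input $B$ is the probability that $f$ is not almost surely constant given the other inputs. We use the inequality of Bourgain et al. (1992), in the form given by Friedgut and Kalai (1996) and Grimmett et al. (2016): for an absolute constant $c_0>0$ and every non-constant $f$,
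$$\sum_B I_B\ \ge\ c_0\operatorname{Var}(f)\,\log\frac1{2\max_B I_B}.\tag{4}$$

We divide the inputs of $f_s$ into independent *blocks*. For each edge variable, the initial update is one block, and the updates in each of $(0,1],\dots,(T-1,T]$ form another. Changing a block can change the update times as well as their outcomes, so influence is not the same as pivotality. The two are nevertheless comparable.

**Lemma 1.** *If $\gamma/3\le s\le2\gamma/3$, then the influences of the blocks on $f_s$ sum to at most $18N(s)/\gamma$.*

*Proof.* We first bound the influences by a weighted count of pivotal updates, and then remove the weights. For an update $x$, let $\ell(x)$ be the time until the next update of the same variable, or until $T$ if there is none. Put
$$G=\mathbf E\sum_{x\text{ pivotal}}\ell(x).$$

The initial blocks contribute at most $N(s)$. Let $B$ be any other block, and let $x$ be the last update of its variable before $B$. Suppose that the other inputs are such that different contents of $B$ give different values of $f_s$.

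If $B$ is empty and $x$ is forced up, the edge is present from the time of $x$ through the end of $B$. The resulting trajectory contains the one produced by any contents of $B$, so $f_s=1$. Likewise, emptying $B$ and forcing $x$ down gives $f_s=0$. Since $B$ is empty with probability $e^{-1}$, independently of the other blocks,
$$I_B\le e\Pr(B\text{ is empty and }x\text{ is pivotal}).$$
An update $x$ is charged by at most $\ell(x)$ empty blocks. Hence $\sum_BI_B\le N(s)+eG$.

To bound $G$, fix an edge variable and a time $t\in(0,T)$. Let $x$ be the last update of that variable before $t$, and insert a new update $x'$ at $t$, with a fresh coin and mark. Write $g(a,b)$ for the value of $f_s$ when $x$ and $x'$ are forced to $a$ and $b$. The function $g$ does not depend on the marks of $x$ or $x'$. If $x$ was pivotal before the insertion, then $g(1,1)=1$ and $g(0,0)=0$, and there are two cases.

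- If $g(1,0)=0$, then $x'$ is pivotal whenever the mark of $x$ forces it up.
- If $g(1,0)=1$, then $x$ is pivotal whenever the mark of $x'$ forces it down.

In either case, one of $x,x'$ is pivotal after the insertion with conditional probability at least $\gamma/3$.

Integrate over $t$ and sum over edge variables. The Mecke formula for Poisson processes (Last and Penrose, 2017, Theorem 4.1) converts the integral over inserted points into a sum over actual ones, giving
$$\frac\gamma3\,G\le\mathbf E\,\#\{\text{non-initial }x':\ x'\text{ or its predecessor is pivotal}\}\le2N(s).$$
The lemma follows because $1+6e/\gamma\le18/\gamma$. ∎

### 2.3 Distance from Dyad Independence

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge25$, every monotone, homogeneous rule $p$ on $n$ vertices, and every $\gamma\in(0,1)$,*
$$D(p)\le\Big(1+\frac{C}{\gamma^2\log n}\Big)\big(m(p^+)-m(p^-)\big).$$

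*Proof.* We show that each edge is nearly determined by the inputs of its own dyad. By (3), some $s\in[\gamma/3,2\gamma/3]$ has $N(s)\le3\Delta_T/\gamma$. For this $s$, Lemma 1 bounds the total influence by $54\Delta_T/\gamma^2$.

Let $\omega_{ij}$ denote all inputs of edge variable $(i,j)$, and condition on $(\omega_{12},\omega_{21})$. Let $V^*$ be the conditional variance of $f_s$, and let $I^*$ be the sum of the conditional influences of the remaining blocks. Then $\mathbf EI^*\le54\Delta_T/\gamma^2$.

Permutations of $\{3,\dots,n\}$ preserve both $f_s$ and the conditional law of the inputs. Every remaining block has an orbit of size at least $n-2$, so each conditional influence is at most $I^*/(n-2)$. If $I^*\le\sqrt n$, then (4) gives
$$I^*\ge c_0V^*\log\frac{n-2}{2\sqrt n}\ge\frac{c_0}4V^*\log n .$$
If $I^*>\sqrt n$, then $I^*\ge V^*\log n$ trivially. Consequently $\mathbf EV^*\le C\Delta_T/(2\gamma^2\log n)$ for an absolute $C$.

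Let $h(\omega_{12},\omega_{21})$ be the conditionally more likely value of $f_s$. Since $\min(a,1-a)\le2a(1-a)$, we have $\Pr(f_s\ne h)\le2\mathbf EV^*$. By (2), $\Pr(Y_{12}(T)\ne f_s)\le\Delta_T$.

Now set $Z_{ij}=h(\omega_{ij},\omega_{ji})$ for all $i\ne j$. This graph is dyad independent, and by homogeneity
$$\Pr\big(Y_{ij}(T)\ne Z_{ij}\big)\le\Big(1+\frac C{\gamma^2\log n}\Big)\Delta_T$$
for every pair. A subsequential limit of the joint laws as $T\to\infty$ gives the required coupling. ∎

Informally, symmetry forces any dependence on the rest of the graph to be spread over many inputs, and an increasing event spread in this way has a sharp threshold. The constants do not depend on $T$, which is why slow mixing does no harm. Taking $\gamma=(\log n)^{-1/2}$, a model at a fixed distance from dyad independence must change its density by a fixed amount under a vanishing perturbation. Since density is bounded, this can happen only rarely.

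**Corollary 1.** *Let $b$ be monotone and homogeneous with $0\le b\le1-\varepsilon$, and let $p^d=d+(1-d)b$. Then, for an absolute constant $C'$,*
$$\int_0^1D(p^d)\,\mathrm dd\le\frac{C'}{\varepsilon\sqrt{\log n}} .$$

*Proof.* For $\gamma/\varepsilon<d<1-\gamma$, we have $p^{d-\gamma/\varepsilon}\le(p^d)^-$ and $(p^d)^+\le p^{d+\gamma}$. Therefore
$$D(p^d)\le\Big(1+\frac C{\gamma^2\log n}\Big)\big(m(p^{d+\gamma})-m(p^{d-\gamma/\varepsilon})\big).\tag5$$
The last factor has integral at most $\gamma+\gamma/\varepsilon$, and the omitted values of $d$ have at most this measure. Take $\gamma=(\log n)^{-1/2}$. ∎

Here $b$ may depend on $n$ in any way. It may involve dichotomized or geometrically weighted counts, thresholds, or global properties of the graph.

The exceptional baselines cannot be removed. Take $n$ odd, and let $p_{ij}$ be $0.9$ if most of the other possible edges from $i$ are present, and $0.1$ otherwise. The outdegrees are independent birth and death chains, each concentrated near $0.1n$ and $0.9n$ with equal weight. The equilibrium thus has two distinct classes of vertices. Theorem 1 says that every such example must be finely tuned.

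## 3 Sparse Networks

Biased nets are usually intended for sparse networks, with a baseline of order $1/n$. If the density tends to zero, then $D(p)\to0$ automatically, and the relevant question is whether clustering can persist. Monotonicity creates a different obstacle here: a bias that acts on a small configuration must also act on every graph containing it.

### 3.1 Spread of a Bias

**Theorem 2.** *Fix $K\ge1$ and a rooted digraph $H$ with $h\ge1$ edges, and put $c_H=1/(100h)$. Suppose that $p\ge n^{-K}$, and that $p_{ij}(y)\ge\sigma\ge n^{-c_H}$ whenever $y$ has a copy of $H$ at $(i,j)$. Then, for large $n$, the following hold for the stationary process with probability at least $1-\exp(-n^{0.9})$:*

*(i) every ordered pair has a copy of $H$ at all times in $[0,n]$;*

*(ii) the graph at time $n$ contains the Bernoulli$(\sigma)$ digraph of edges whose latest coin is at most $\sigma$.*

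*Proof.* We use a nucleation and growth argument, of the kind familiar from bootstrap percolation (Aizenman and Lebowitz, 1988). A small dense set appears by chance and recruits the other vertices one at a time. The resulting state lasts far longer than it takes to form.

Call $[k,k+1)$ *window* $k$. An edge variable is *ready* for window $k$ if it is updated in window $k-1$ and all its coins in windows $k-1$ and $k$ are at most $\sigma$. This has probability at least $\sigma e^{-2}$. It is *sure* for window $k$ if it has exactly one update in each of these two windows, both with coins at most $n^{-K}$. This has probability $e^{-2}n^{-2K}$. A sure edge is ready, and is present throughout window $k$.

Let $E_k(\ell)$ be the event that every ordered pair in $[n]$ has a copy of $H$ whose edges are ready for window $k$ and whose non-root vertices lie in $[\ell]$. These events increase with $\ell$. If $H$ has $r$ non-root vertices, each pair has $\lfloor(\ell-2)/r\rfloor$ edge-disjoint candidate copies. Hence, for $\ell\ge n^{0.1}$,
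$$\Pr(E_k(\ell)\text{ fails})\le n^2\exp\!\big(-(\sigma e^{-2})^h\lfloor(\ell-2)/r\rfloor\big)\le\exp(-\ell n^{-0.02}).\tag6$$

Say that a window is *$\ell$-active* if every ordered pair in $[\ell]$ has a copy of $H$ throughout it. Put $\ell_0=\lceil n^{0.1}\rceil$ and $\ell_1=\lceil n^{0.3}\rceil$. We need three facts.

*Seeding.* If all edges within $[\ell_1]$ are sure for window $k$, that window is $\ell_1$-active. This event has probability at least $\exp(-n^{0.65})$.

*Persistence.* If window $k-1$ is $\ell$-active and $E_k(\ell)$ holds, then window $k$ is $\ell$-active. Indeed, the ready edges within $[\ell]$ are all present at time $k$. While they remain present, every pair in $[\ell]$ has a copy of $H$, so none of them can be deleted during the window.

*Growth.* Let $\ell_0\le\ell<n$, and consider the event that $E_k(\ell_0)$ holds and all edges between $\ell+1$ and $[\ell_0]$ are sure for window $k$. If window $k-1$ is $\ell$-active, this event makes window $k$ $(\ell+1)$-active. This is because the required copies use only these sure edges and ready edges within $[\ell]$. Conditioning edges to be sure only adds ready edges, so the event has probability at least $\frac12(e^{-2}n^{-2K})^{2\ell_0}\ge\exp(-n^{0.15})$.

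An *attempt* consists of two windows for seeding, followed by a stretch of $L=\lceil\exp(n^{0.2})\rceil$ windows for each $\ell=\ell_1,\dots,n-1$. It *succeeds* if seeding occurs, $E_k(\ell_1)$ holds in all its later windows, and the growth event for each $\ell$ occurs in the corresponding stretch. A successful attempt ends with an $n$-active window, whatever the initial graph.

Given seeding, different edge variables remain independent, and each is ready for any later window with probability at least $\sigma e^{-2}$. Thus (6) still applies. Apart from the first window after seeding, growth events in alternate windows are independent of each other and of seeding. The conditional probability of failure is therefore at most
$$nL\exp(-n^{0.28})+n\big(1-\exp(-n^{0.15})\big)^{L/2-1}=o(1).$$
So attempts in disjoint periods succeed independently, each with probability at least $\exp(-n^{0.7})$.

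Place $\lceil\exp(n^{0.8})\rceil$ consecutive attempts before time 0. The probability that all fail is less than $e^{-n}$. These attempts and the interval $[0,n]$ occupy at most $\exp(2n^{0.8})$ windows. By (6), $E_k(n)$ holds in all of them except with probability $\exp(2n^{0.8}-n^{0.98})$. Persistence now gives (i). Except with probability $n^2e^{-n}$, every variable is updated during $[0,n]$, which gives (ii). ∎

### 3.2 Absence of Clustering

In this subsection, degrees and distances refer to the underlying undirected graph of $Y$. Let $\tau$ be its number of triangles, and let $W=\sum_v\deg(v)(\deg(v)-1)$ be its number of ordered two-paths. Call a rule *$R$-local* if $p_{ij}$ depends only on the subgraph induced by the vertices within distance $R$ of $\{i,j\}$. The parent, sibling, and double role biases are all 1-local.

**Corollary 2.** *Consider a sequence of monotone, homogeneous rules with $n^{-K}\le p\le1-\varepsilon$, where $K$ and $\varepsilon$ are fixed.*

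*(i) Suppose the rules are $R$-local for a fixed $R$, and $\mathbf E\deg(1)^3$ is bounded. Then $\mathbf E\tau=o(n)$.*

*(ii) Suppose $p_{ij}$ depends only on $y_{ji}$ and on the dichotomized counts of a fixed finite list of rooted digraphs. Then, for some $c>0$ and all large $n$,*
$$\mathbf E\tau\le4\varepsilon^{-2}\big(m(p)+n^{-c}\big)\,\mathbf EW .$$

*Proof.* We balance the creation and destruction of triangles. Let $\tau_2$ count triangles with three mutual dyads, and put $\tau_1=\tau-\tau_2$. A triangle with three mutual dyads loses an edge at rate at least $6\varepsilon$. It can arise only from a triangle counted by $\tau_1$, at rate at most 1. Stationarity thus gives $6\varepsilon\,\mathbf E\tau_2\le\mathbf E\tau_1$.

Each triangle counted by $\tau_1$ is destroyed at rate at least $\varepsilon$, and triangles are created only by filling a null dyad. Writing $c_{ij}$ for the number of common neighbors, we obtain
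$$\mathbf E\tau\le2\varepsilon^{-2}\,\mathbf E\sum_{(i,j)\text{ null}}p_{ij}(Y)\,c_{ij}.\tag7$$

For a fixed rooted $H$, let $\sigma_H$ be the value of $p_{12}$ on $H$ padded with isolated vertices. By monotonicity and homogeneity, $p_{ij}\ge\sigma_H$ wherever $H$ has a copy. Theorem 2(ii) therefore implies, for large $n$,
$$\sigma_H\le\max\big(n^{-c_H},\,2m(p)\big).\tag8$$
If $H$ has no edges, we have $\sigma_H\le m(p)$ directly.

For (ii), take $H$ to be the union of the listed digraphs, joined at their roots. Every null dyad has $p_{ij}\le\sigma_H$, so (7) and (8) give the result.

For (i), let $S_r$ be the set of vertices within distance $r$ of a vertex of degree greater than $M$. Since $|S_{r+1}|\le\sum_{v\in S_r}(1+\deg v)$, the Cauchy–Schwarz inequality bounds $\Pr(1\in S_{r+1})$ by a constant times $\Pr(1\in S_r)^{1/2}$. Hence $\Pr(1\in S_{R+1})\to0$ as $M\to\infty$, uniformly in $n$.

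By Hölder's inequality, two-paths centered in $S_{R+1}$ contribute $O(n\Pr(1\in S_{R+1})^{1/3})$ to (7). For any other two-path with non-adjacent ends, the $R$-neighborhood of the ends is one of finitely many rooted digraphs. As $m(p)=O(1/n)$, (8) shows that these two-paths contribute $o(n)$. Let $n\to\infty$ and then $M\to\infty$. ∎

Part (i) excludes clustering for local monotone mechanisms when the degrees have bounded third moment. Part (ii) needs no condition on the degrees: a dichotomized model with vanishing density has $\mathbf E\tau/\mathbf EW\to0$, however its parameters are scaled within the stated bounds.

## 4 Application to Subgraph Count Biases

We now ask which dyad independent graphs occur when the baseline is fixed. For a rooted $H$ with $r$ non-root vertices, let $f_H(i,j,y)$ be $n^{-r}$ times the number of its copies at $(i,j)$. Fix rooted digraphs $H_k$, weights $\lambda_k\ge0$, and exponents $\beta_k\in\{0,1\}$, and consider
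$$p_{ij}(y)=1-(1-d)\exp\Big(-\sum_k\lambda_k\,y_{ji}^{\beta_k}f_{H_k}(i,j,y)\Big),\tag9$$
with $0^0=1$. This is (1), scaled so that each bias has an effect of order one. It includes the parent, sibling, and double role biases, and Corollary 1 applies with $\varepsilon=\exp(-\sum_k\lambda_k)$. Subscripts on $\Pr$ and $\mathbf E$ will indicate the baseline.

### 4.1 Concentration of the Statistics

Changing a dyad other than $\{i,j\}$ changes $f_H(i,j,y)$ by $O(1/n)$. This allows a much stronger comparison between nearby baselines. The argument converts an entropy bound into a coupling, in the spirit of Marton (1986).

**Lemma 2.** *Let $f=f_H(1,2,Y)$ and $\gamma,\delta>0$. There is $c>0$ such that, for large $n$ and all $0<d<1-\gamma$,*
$$\Pr\nolimits_d\big(f\ge\mathbf E_{d+\gamma}f+\delta\big)\le e^{-cn},\qquad\Pr\nolimits_{d+\gamma}\big(f\le\mathbf E_df-\delta\big)\le e^{-cn}.$$

*Proof.* Suppose $\Pr_d(f\ge a)>e^{-cn}$. Run the chain with baseline $d$ from the empty graph, and let $X$ be this chain conditioned on $f\ge a$ at a large time $T$. Then $X$ is a time-inhomogeneous Markov chain. It toggles edge variable $e$ at rate $r_ez_e$, where $r_e\in\{p_e,1-p_e\}$ is the original rate and $z_e\ge0$ depends on the time and state. With $\psi(z)=z\log z-z+1$, the formula for the relative entropy of two jump processes gives
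$$\mathbf E\int_0^T\sum_er_e\psi(z_e)\,dt=-\log\Pr(f\ge a\text{ at time }T)\le cn\tag{10}$$
for large $T$.

Let $X'$ be the unconditioned chain with baseline $d+\gamma$ and rule $p'$, also started empty. Where the two chains agree, let them toggle together at the smaller of their two rates. All other toggles occur separately. Call a dyad *bad* if $X$ has an edge in it that $X'$ lacks. Let $\zeta$ be the first time at which dyads have turned bad more than $\eta n$ times in total.

Put $\kappa=\gamma\varepsilon/2$, so that $p'\ge p+2\kappa$. If $\eta$ is small enough, then before $\zeta$ every variable $e$ in a good dyad satisfies $p'_e(X')\ge p_e(X)+\kappa$. Such a variable makes its dyad bad only if $X$ alone adds an edge that both lack, or $X'$ alone deletes an edge that both have. In either case the rate is at most
$$r_e\big(|z_e-1|-\kappa\big)_+\le C_\kappa r_e\psi(z_e).$$
By (10) and Markov's inequality, $\Pr(\zeta\le T)\le C_\kappa c/\eta$.

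On $\{\zeta>T\}$, the value of $f$ at $X'(T)$ is at least $a-O(\eta)$. Choosing $\eta$ and then $c$ small, and letting $T\to\infty$, gives $\mathbf E_{d+\gamma}f>a-\delta$. This proves the first bound. For the second, condition the upper chain instead. The same rate bound applies. ∎

### 4.2 Phases

Suppose that dyads are independent, with density $u$ and probability $v$ of being mutual. If $H$ has $a$ asymmetric and $b$ mutual dyads, then $f_H$ is close to $\phi_H(u,v)=u^av^b$. Let $q_0$ and $q_1$ be the values of (9) with each $f_{H_k}$ replaced by $\phi_{H_k}$, and with $y_{ji}=0$ and $1$ respectively. The resulting drift of $(u,v)$ is
$$F(u,v,d)=\big((1-u)q_0+uq_1-u,\ \ 2(uq_1-v)\big).$$

A *fixed point* is a zero of $F(\cdot,\cdot,d)$ in $[0,1]^2$, and necessarily lies in the interior. The Jacobian $A=\partial F/\partial(u,v)$ has nonnegative off-diagonal entries. Its eigenvalues are therefore real, and the larger one, $\alpha$, has a nonnegative left eigenvector. Call a fixed point *stable* if $\alpha<0$ and *marginal* if $\alpha=0$.

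**Theorem 3.** *Fix the biases in (9) and a compact interval $J\subset(0,1)$. There are sets $S_n\subset J$, of bounded cardinality, with the following property. For all $\gamma,\delta>0$ and every finite family $\mathcal H$ of rooted digraphs, there is $c>0$ such that, for large $n$ and every $d\in J$ at distance at least $\gamma$ from $S_n$, some stable fixed point $(u,v)$ satisfies*
$$\Pr\nolimits_d\Big(\max_{H\in\mathcal H}\ \max_{i\ne j}\big|f_H(i,j,Y)-\phi_H(u,v)\big|>\delta\Big)\le e^{-cn}.$$

*Proof.* We identify the subsequential limits of the density, bound the number of their jumps, and then apply Lemma 2.

*Limits are stable fixed points.* Let $u_n(d)=\mathbf E_dY_{12}$ and $v_n(d)=\mathbf E_dY_{12}Y_{21}$. These functions are nondecreasing. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise, say to $u(d)$ and $v(d)$. Increments of $v_n$ are at most twice those of $u_n$, so $v$ is continuous wherever $u$ is.

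Let $d$ be a continuity point of $u$. Letting $n\to\infty$ and then $\gamma\to0$ in (5) gives $D(p^d)\to0$. The first two moments of $f_H(1,2,Y)$ therefore converge to $\phi_H$ and $\phi_H^2$, evaluated at $(u(d),v(d))$. Stationarity gives $u_n=\mathbf Ep_{12}(Y)$ and $v_n=\mathbf E[p_{12}(Y)Y_{21}]$. Passing to the limit, $F(u(d),v(d),d)=0$.

At almost every $d$, the derivative $w=(u',v')\ge0$ exists and satisfies $Aw+\partial_dF=0$. Both coordinates of $\partial_dF$ are positive. Multiplying by a nonnegative left eigenvector $l$ for $\alpha$ gives $\alpha\,(l\cdot w)<0$. Hence $\alpha<0$ for almost every $d$.

*There are finitely many branches.* The marginal fixed points with $d\in J$ form the compact semianalytic set $\{F=0,\ \det A=0,\ \operatorname{tr}A\le0\}$. Such a set is a finite union of connected analytic manifolds (Bierstone and Milman, 1988). A tangent vector $(w,\dot d)$ to one of these satisfies $Aw+\dot d\,\partial_dF=0$, and multiplication by $l$ gives $\dot d=0$. Marginal fixed points thus occur at only finitely many baselines. Let $S$ consist of these baselines and the endpoints of $J$.

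Let $I$ be a component of $J\setminus S$. Over $I$, limits of stable fixed points are stable, and each stable fixed point continues locally by the implicit function theorem. The stable fixed points therefore form finitely many continuous branches over $I$. At a fixed point, $v+(1-u)q_0=u$, and the left side is strictly increasing in $v$. Distinct branches hence have distinct densities, which we order as $u^1(d)<\dots<u^B(d)$.

A limit $u$ lies on a branch almost everywhere and is monotone. It consequently follows a single branch on a small interval to either side of each point of $I$. At a discontinuity it moves to a higher branch. For $j<B$, define
$$d_{n,j}=\inf I+\operatorname{Leb}\big\{d\in I:\ u_n(d)<\tfrac12\big(u^j(d)+u^{j+1}(d)\big)\big\}.$$
Let $S_n$ consist of $S$ and these points, over all components $I$. By dominated convergence, every discontinuity of $u$ in $I$ is the limit of some $d_{n,j}$ along the subsequence.

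*Concentration.* Suppose the assertion fails. Then there are sizes $n\to\infty$ and baselines $d_n$, at distance at least $\gamma$ from $S_n$, for which the stated probability is $e^{-o(n)}$ at every stable fixed point. Pass to a subsequence on which $u_n$ and $v_n$ converge and $d_n\to d$. Then $d\notin S$, and $d$ is a continuity point of $u$.

Choose continuity points $d'<d<d''$ at which every $\phi_H$, $H\in\mathcal H$, is within $\delta/4$ of its value at $d$. By Lemma 2 and monotonicity, at baseline $d_n$ we have
$$\mathbf E_{d'}f_H-\delta/4\le f_H(i,j,Y)\le\mathbf E_{d''}f_H+\delta/4$$
for all $H\in\mathcal H$ and all pairs, except with exponentially small probability. The two expectations converge to the corresponding values of $\phi_H$. The stable fixed point at $d_n$ on the branch through $(u(d),v(d))$ now gives a contradiction. ∎

Away from a bounded number of baselines, then, a single homogeneous phase carries essentially all of the probability. With high probability, not even one vertex has a degree that differs from the others by a fixed fraction of $n$.

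### 4.3 Example: The Sibling Bias

Consider the sibling bias alone, with $1-\sigma=e^{-\lambda/n}$. The fixed points satisfy $v=u^2$ and
$$d=\Phi(u):=1-(1-u)e^{\lambda u^2}.$$
They are stable exactly when $2\lambda u(1-u)<1$, that is, when $\Phi'(u)>0$. For $\lambda\le2$, $\Phi$ is strictly increasing, and the preceding proof shows that density and transitivity both converge to $\Phi^{-1}(d)$.

For $\lambda>2$, put $u_\pm=\frac12(1\pm\sqrt{1-2/\lambda})$. There is a lower stable branch, with $u<u_-$, and an upper one, with $u>u_+$. Let $\lambda^*=\min_{0<u<1}u^{-2}\log\frac1{1-u}\approx2.455$.

**Corollary 3.** *Let $2<\lambda<\lambda^*$, and let $d_n^*$ be a baseline at which the expected density is $1/2$. The limit points of $d_n^*$ lie in $[\Phi(u_+),\Phi(u_-)]\subset(0,1)$. For every $\gamma>0$, and for $d$ in a compact subset of $(0,1)$, density and transitivity are asymptotically given by the lower branch if $d\le d_n^*-\gamma$, and by the upper branch if $d\ge d_n^*+\gamma$. The jump is at least $\sqrt{1-2/\lambda}$.*

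*Proof.* The lower branch exists only for $d<\Phi(u_-)$. The upper branch exists only for $d>\Phi(u_+)$, and $\Phi(u_+)>0$ because $\lambda<\lambda^*$. Every subsequential limit $u$ is monotone and almost everywhere stable. It therefore changes branch exactly once, and $d_n^*$ converges to the point of change along that subsequence. Elsewhere $u$ is continuous, and the last step of the proof of Theorem 3 applies. ∎

As an informal check, at $d=1/8$ both branches exist for approximately $2.17<\lambda<2.49$. With the 23 possible shared partners of a 25-vertex graph, this corresponds to $\sigma$ between about $0.09$ and $0.10$. The transition simulated by Butts (2018) occurs near $0.1$.

We can also determine what happens when the bias parameters are not scaled.

**Corollary 4.** *In (1), fix a sibling parameter $\sigma\in(0,1)$ and parent and double role parameters in $[0,1)$. Let the baseline be any $d_n\ge n^{-K}$.*

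*(i) With raw statistics, $Y$ is complete with probability tending to one.*

*(ii) With dichotomized statistics, $Y$ is within $o(1)$ in total variation of a dyad independent graph. With the sibling bias alone, this graph is Bernoulli with density $d_n+\sigma-d_n\sigma$.*

*Proof.* Apply Theorem 2 with $H$ a single incoming shared partner. In case (i), part (ii) of the theorem shows that the sibling count is at least $\sigma^2n/2$, except with probability $o(n^{-2})$. Hence $\Pr(Y_{12}=0)=\mathbf E(1-p_{12})=o(n^{-2})$.

In case (ii), consider a second stationary chain whose sibling statistic is identically 1, and drive it by the same updates from time 0. Its dyads are independent. On the event in Theorem 2(i), the two chains use the same rule throughout $[0,n]$. They merge on a dyad as soon as two consecutive updates of that dyad affect its two edges with coins at most $\sigma$. This happens for all dyads by time $n$ with probability $1-o(1)$. ∎

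Part (ii) is consistent with the nearly linear density and transitivity curves that Butts (2018) found for the dichotomized model: in the limit, they are the curves of a Bernoulli graph. It also shows that dichotomization does not keep a large network sparse. With baseline $3/n$ and $\sigma=0.1$, the mean outdegree is asymptotic to $n/10$.

## 5 Extensions

Theorem 1 uses homogeneity only to ensure that inputs outside the focal dyad have large orbits. Suppose that the vertices are divided into groups of size at least $g\ge25$, as in models with in-group biases, and that the rule is invariant under permutations within groups. These orbits then have size at least $g-2$. Applying the proof to each type of ordered pair gives a graph $Z$ with independent dyads, whose laws depend only on the groups, such that
$$\Pr(Y_{ij}\ne Z_{ij})\le\Big(1+\frac C{\gamma^2\log g}\Big)\big(\Pr\nolimits_{p^+}(Y_{ij}=1)-\Pr\nolimits_{p^-}(Y_{ij}=1)\big).$$
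Stable structure in such a model is thus limited to reciprocity and the group differences that were put in.

The proof also applies to undirected graphs, where $Z$ is a Bernoulli graph. Moreover, the Gibbs sampler of an ERG model is a monotone rule whenever all subgraph count parameters other than the edge parameter are nonnegative. Theorem 1 therefore covers these models with no restriction on the number or size of the subgraphs, or on the scaling of the parameters. Under the usual dense scaling, the ERG results cited in Section 1 give better rates.

## 6 Conclusion

The monotonicity that permits perfect sampling of biased nets also sharply limits what they can represent. In dense networks, any substantial departure from dyad independence requires a phase transition. In sparse networks, a closure bias of non-vanishing strength comes to act on every pair. This supports the use of inhibitory mechanisms, such as the satiation events of Butts (2024), for modeling large clustered networks.

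Several questions remain. We do not know whether the factor $\log n$ in Theorem 1 can be improved, or whether the bound $b\le1-\varepsilon$ can be dropped from Corollary 1. We have not shown that the transition points of Theorem 3 converge as $n$ grows. Finally, when degrees are unbounded but density vanishes, we have excluded clustering only for dichotomized statistics.
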